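# Active Heteroscedastic Regression on Arbitrary Pools: The Price of an Unknown Noise Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner for linear regression decides which instances to label, and under heteroscedastic noise it gains by choosing quiet ones. We study the model of Chaudhuri, Jain and Natarajan (2017), in which the label of $x\in\mathbb R^d$ has Gaussian noise of standard deviation $|\langle f^*,x\rangle|$ for an unknown $f^*$. We ask how many extra labels are needed to do as well as the optimal design that knows $f^*$.

Earlier rates for this model assume Gaussian instances, or pay polynomially in the ratio $\kappa$ of the largest to the smallest noise level. Suppose that instances may be queried repeatedly and that the range of noise levels is known. We show that on every bounded pool, finite or infinite, $O(d^2\ln d\,\ln(d\kappa))$ extra labels suffice to come within any fixed factor $1+\gamma$ of the known-noise risk, at any fixed confidence. For large $\kappa$, some pools require $\Omega(d^2\ln\kappa)$ extra labels, and $\Omega(d^2\kappa)$ if the learner has only two rounds. Our algorithm takes time exponential in $d$. Its analysis rests on a parity argument that limits how well a quiet instance can be hidden.

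## 1. Introduction

An active learner sees a pool of unlabeled instances and pays for each label it requests. If it knew how noisy each label would be, it could follow an optimal experimental design. Usually it must learn the noise from the same budget. We call the number of additional labels that this takes the *price* of not knowing the noise.

For binary classification, the label requirement over arbitrary distributions is well understood. Hanneke and Yang (2015) describe it through the star number, which counts how many single-point exceptions a class can hide.

Less is known for regression. Chaudhuri et al. (2015) analyze two-stage maximum likelihood estimation, and Sabato and Munos (2014) allow arbitrary model mismatch. Chaudhuri, Jain and Natarajan (2017) study noise of standard deviation $|\langle f^*,x\rangle|$. They give a two-stage active learner for Gaussian instances, with rate $\|f^*\|^2(1/n+d^2/n^2)$, and leave general distributions open. Baby et al. (2023) later attained that rate passively, up to logarithms, again for Gaussian instances.

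For general finite pools, Fontaine et al. (2021) estimate each variance separately. Weltz et al. (2023) estimate a quadratic variance function to a constant factor on a pool of size $m$ with $O(\kappa^4d^2\ln m)$ labels, where $\kappa$ is the ratio of the extreme standard deviations. This cost is largest exactly when active learning has the most to gain.

In this paper we determine the worst-case price in the model of Chaudhuri, Jain and Natarajan, up to a factor $\ln d$ when $\kappa\ge d$ is large. With repeated queries and a known noise range, it is $d^2\ln\kappa$. The upper bound does not depend on the size or conditioning of the pool. It also applies to an arbitrary distribution with one label per instance, given unlimited unlabeled data and norm bounds on the parameters. The lower bound further shows that two-stage methods must pay a price at least linear in $\kappa$.

Our algorithm does not certify the whole noise function. It only rules out instances that are quieter than predicted. A function $|\langle f,x\rangle|$ can hide an unusually noisy instance in any of about $d^2$ places. We show that it can hide an unusually quiet one in only $O(d\ln d)$ places, because a certain determinant is odd. Table 1 summarizes the results.

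| | LOWER BOUND | UPPER BOUND |
|---|---|---|
| Variance estimates of Weltz et al. (2023), pool of size $m$ | | $O(\kappa^4d^2\ln m)$ |
| Two rounds | $\Omega(d^2\kappa)$ | |
| Any number of rounds | $\Omega(d^2\ln\kappa)$ | $O(d^2\ln d\,\ln\kappa)$ |

*Table 1.* Worst-case price at a constant factor and constant confidence, with repeated queries, a known noise range, and $\kappa\ge d$ sufficiently large. The last two rows are proved here.

## 2. Problem Setup and Preliminaries

The pool $\mathcal U\subset\mathbb R^d$ is bounded and spans $\mathbb R^d$, with $d\ge2$. A query at $x\in\mathcal U$ returns an independent label
$$y\sim\mathcal N\big(\langle\beta^*,x\rangle,\ \langle f^*,x\rangle^2\big),\tag{1}$$
where $\beta^*$ and $f^*$ are unknown. The loss is $\|\hat\beta-\beta^*\|^2$. Other positive definite quadratic losses are covered by a change of coordinates.

**Remark 1.** Unless stated otherwise, an instance may be queried repeatedly, as in Appendix D of Chaudhuri et al. (2017). Corollary 2 and Theorem 3 concern one label per instance.

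A *design* on $S\subseteq\mathcal U$ is a finitely supported probability distribution $\lambda$ on $S$. For a positive variance function $v$, put
$$M(\lambda,v)=\sum_x\lambda_x\frac{xx^T}{v(x)},\qquad V(v,S)=\inf_{\lambda\text{ on }S}\operatorname{tr}M(\lambda,v)^{-1},\qquad V(v)=V(v,\mathcal U).$$
The trace is infinite for singular matrices. We will often use the following fact:
$$v\le a\,v'\text{ on }S\quad\Longrightarrow\quad V(v,S)\le a\,V(v',S).\tag{2}$$

When $0<\sigma_{\min}\le|\langle f^*,x\rangle|\le\sigma_{\max}$ on $\mathcal U$, we write $\kappa=\sigma_{\max}/\sigma_{\min}$ and $V^*=V(\langle f^*,\cdot\rangle^2)$. A learner has *price $k$ at factor $K$ and confidence $1-\delta$* if two conditions hold for every $n\ge1$ and all admissible $\beta^*,f^*$. It uses at most $n+k$ labels. With probability at least $1-\delta$ over an initial part of its run, called the pilot,
$$\mathbb E\big[\|\hat\beta-\beta^*\|^2\mid\text{pilot}\big]\le K\,V^*/n.$$

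This leads to two questions.

1. What is the smallest price that can be guaranteed on every pool?
2. Can two rounds of queries achieve it?

**Notation.** The letters $c,C$ denote positive absolute constants. Given a *noise floor* $\tau>0$, write $v_f(x)=\langle f,x\rangle^2+\tau^2$ and $v^*=v_{f^*}$. Our algorithms add independent $\mathcal N(0,\tau^2)$ noise to each label, so that its variance is $v^*(x)$. A *probe* at $x$ takes two such labels and returns $z=(y-y')/\sqrt2\sim\mathcal N(0,v^*(x))$, which does not depend on $\beta^*$. Finally,
$$\|f\|_{\mathcal U}=\sup_{x\in\mathcal U}|\langle f,x\rangle|,\qquad \ell(v,b)=\min\{1,(v/b-1)^2\}.$$

## 3. Basic Idea: Checking a Proposed Noise Model

We begin with the benchmark, which is classical (see Pukelsheim, 2006).

**Proposition 1 (Known Noise).** *Suppose that labels are Gaussian with a known positive variance function $v$. Every learner that uses $n$ adaptively chosen labels has $\sup_{\beta^*}\mathbb E\|\hat\beta-\beta^*\|^2\ge V(v)/n$.*

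Now suppose that we are handed a guess $b$ for $v^*$, with $\inf b>0$. There is a set $S$ of $O(d/\gamma^2)$ instances with $V(b,S)\le(1+\gamma)V(b)$ (Lemma 4 in Appendix A). Consider the conditions
$$v^*\le(1+\gamma)b\ \text{ on }S,\qquad\qquad v^*\ge(1-\gamma)b\ \text{ on }\mathcal U.\tag{3}$$
By (2), they imply that $S$ supports a nearly optimal design for the true noise:
$$V(v^*,S)\le\frac{(1+\gamma)^2}{1-\gamma}\,V(v^*).\tag{4}$$

The first condition is cheap to check. The second concerns the whole pool and could fail at a single instance. The following lemma says that such a failure must be visible elsewhere.

**Lemma 1 (Parity Lemma).** *Let $\gamma\in(0,\frac12]$. Suppose that $x_1,\dots,x_N,f_1,\dots,f_N\in\mathbb R^d$ and $b_1,\dots,b_N>0$ satisfy, for every $j$,*
$$v_{f_j}(x_j)\le(1-\gamma)b_j,\qquad\sum_{i\ne j}\Big(\frac{v_{f_i}(x_j)}{b_j}-1\Big)^2\le\frac{\gamma^2}{2}.$$
*Then $N<s$, where $s=\lceil C(d/\gamma)\ln(d/\gamma)\rceil$.*

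*Proof sketch* (see Appendix B.2). After rescaling its columns, the matrix $(\langle f_i,x_j\rangle)$, which has rank at most $d$, is close to a matrix $B$ with zero diagonal and entries $\pm1$ elsewhere. We have no control over the signs, but they disappear modulo 2. For even $N$ this makes $\det B$ odd. If $N$ were large, closeness to rank $d$ would force $|\det B|<1$. □

The determinant parity is a classical fact about Seidel matrices (see Greaves et al., 2016). Lemma 1 uses it to bound a one-sided, approximate analogue of the star number.

**Remark 2.** Both the direction of the inequality and the form of the noise matter. Let $d=2p+1$, with basis $e_0,e_1,\dots,e_p,e'_1,\dots,e'_p$, and take the $p^2$ instances $x_{ab}=e_0+e_a+e'_b$.

- The vector $f_{ab}=e_0-2e_a-2e'_b$ gives noise level 3 at $x_{ab}$ and exactly 1 at every other instance. So a noisy instance can hide in $p^2$ places.
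- With $\omega=e^{i\pi/3}$, the complex vector $e_0+(\omega-1)e_a+(\bar\omega-1)e'_b$ gives modulus 0 at $x_{ab}$ and exactly 1 elsewhere. So the lemma fails for variances $x^T\Sigma x$ of rank two.

The lemma yields one query distribution that exposes every violation of the second condition in (3).

**Lemma 2.** *Let $\mathcal F\subset\mathbb R^d$ be finite and let $b:\mathcal U\to(0,\infty)$ be arbitrary. There is a design $\mu$ such that every $f\in\mathcal F$ with $v_f(x)\le(1-\gamma)b(x)$ for some $x\in\mathcal U$ satisfies*
$$\mathbb E_{x\sim\mu}\,\ell\big(v_f(x),b(x)\big)\ge\frac{\gamma^2}{8s}.$$

This step parallels the bounds on disagreement coefficients by star numbers in Hanneke and Yang (2015) and Foster et al. (2021b).

## 4. Learning the Noise: Algorithms and Guarantees

### 4.1. Searching for a Design

Algorithm 1 repeatedly proposes a noise model and spends one probe checking (3). It follows the estimation-to-decisions scheme of Foster et al. (2021a): online density estimation produces the proposals, and a minimax argument produces the queries. An infinite pool is first replaced by a fine finite subset (Appendix B.5).

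> **Algorithm 1** Design Search
>
> **Input:** Pool $\mathcal U$, bound $\sigma_{\max}$, floor $\tau$, parameters $\gamma,\delta$.
>
> 1. Set $T=\lceil C_0\gamma^{-4}d^2\ln\frac d\gamma\,\ln\frac{d\sigma_{\max}}{\gamma\delta\tau}\rceil$ for a large constant $C_0$, and $\eta=\delta/(2\sqrt T)$. Let $\mathcal F$ be a smallest $\eta\tau$-net of $\{f:\|f\|_{\mathcal U}\le\sigma_{\max}\}$ in the norm $\|\cdot\|_{\mathcal U}$.
> 2. For $t=1,\dots,T$:
>    - Let $w_t$ be the posterior on $\mathcal F$ given the earlier probes, under the uniform prior. Put $\bar p_{t,x}=\sum_fw_t(f)\,\mathcal N(0,v_f(x))$.
>    - For each $x$, choose $b_t(x)\in\{v_f(x):f\in\mathcal F\}$ to minimize the Hellinger distance from $\mathcal N(0,b_t(x))$ to $\bar p_{t,x}$.
>    - Apply Lemmas 2 and 4 to $b_t$, obtaining $\mu_t$ and $S_t$.
>    - Probe an instance $x_t\sim\nu_t=\frac12\mu_t+\frac12\mathrm{Unif}(S_t)$.
>
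> **Output:** $S_1,\dots,S_T$.

**Lemma 3.** *If $f^*\in\mathcal F$, then with probability at least $1-\delta/4$, at least half of the sets $S_t$ satisfy (4).*

For fixed $\gamma$, a proposal that violates (3) yields about $1/(d\ln d)$ nats of information about $f^*$. Only about $d\ln(d\sigma_{\max}/\tau)$ nats are available. This explains the choice of $T$.

### 4.2. Active Regression

> **Algorithm 2** Active Regression on an Arbitrary Pool
>
> **Input:** The inputs of Algorithm 1, and $n$.
>
> 1. Run Algorithm 1. Let $S$ be the union of $\lceil\log_2(4/\delta)\rceil$ of its sets, chosen independently and uniformly.
> 2. Probe each $x\in S$ a further $\lceil C\gamma^{-2}\ln(8|S|/\delta)\rceil$ times. Let $\hat v(x)$ be the mean square of these probes. This ends the pilot.
> 3. Compute a design $\lambda$ attaining $V(\hat v,S)$, and query each $x\in S$ another $\lceil n\lambda_x\rceil$ times.
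> 4. Compute $\hat\beta$ by least squares on the labels of Step 3, with weights $1/\hat v(x)$.
>
> **Output:** $\hat\beta$.

**Theorem 1 (Active Regression on an Arbitrary Pool).** *Assume (1), with repeated queries allowed. Let $\|f^*\|_{\mathcal U}\le\sigma_{\max}$, $0<\tau\le\sigma_{\max}$ and $\gamma,\delta\in(0,\frac12]$. For every $n\ge1$, Algorithm 2 uses at most*
$$n+C\gamma^{-4}\,d^2\,\ln\frac{d}{\gamma\delta}\,\ln\frac{d\,\sigma_{\max}}{\gamma\delta\tau}$$
*labels. With probability at least $1-\delta$ over the pilot,*
$$\mathbb E\big[\|\hat\beta-\beta^*\|^2\mid\mathrm{pilot}\big]\le(1+C\gamma)\,\frac{V\big(\langle f^*,\cdot\rangle^2+\tau^2\big)}{n}.$$

If the noise is bounded below, take $\tau^2=\gamma\sigma_{\min}^2$, apply (2), and rescale $\gamma$. This removes the floor from the benchmark.

**Corollary 1.** *Suppose that the noise levels lie in a known interval $[\sigma_{\min},\kappa\sigma_{\min}]$. With repeated queries, the price at factor $1+\gamma$ and confidence $1-\delta$ is $O\big(\gamma^{-4}d^2\ln\frac d{\gamma\delta}\ln\frac{d\kappa}{\gamma\delta}\big)$ on every pool.*

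**Remark 3.** Theorem 1 also applies when the noise vanishes somewhere on the pool. For fixed $\gamma$ and $\delta$, a pilot of $k\ge Cd^2\ln^2d$ labels reaches the floor $\tau=\sigma_{\max}e^{-\Omega(k/(d^2\ln d))}$, with constants depending on $\gamma$ and $\delta$. Theorem 2 shows that some floor is unavoidable.

**Corollary 2 (Arbitrary Distributions).** *Let $\mathbb P_x$ be any distribution whose support spans $\mathbb R^d$, and let $\mathcal U=\{x/\|x\|:0\ne x\in\operatorname{supp}\mathbb P_x\}$. Suppose that bounds $\|f^*\|\le\sigma_{\max}$ and $\|\beta^*\|\le L$ are known. A learner with unlimited unlabeled draws from $\mathbb P_x$, each labeled at most once, can simulate Algorithm 2 on $\mathcal U$ to total variation distance $\delta$, with the same number of labels.*

**Remark 4.** These are bounds on labels only. The net $\mathcal F$ has size exponential in $d$, and the number of unlabeled draws in Corollary 2 depends on $\mathbb P_x$.

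## 5. Lower Bounds

A learner has *rounds of sizes $n_1,\dots,n_R$*, fixed in advance, if it chooses the queries of each round from the labels of earlier rounds. A fully sequential learner has $n$ rounds of size 1.

**Theorem 2 (The Price Is Necessary).** *For all $d\ge7$ and $\kappa\ge5$, there is a finite pool in $\mathbb R^d$ with the following property. For every learner with rounds of sizes $n_1,\dots,n_R$ summing to $n$, there are $\beta^*$ and $f^*$, with all noise levels in $[5/\kappa,5]$, such that with probability at least $4/5$,*
$$\|\hat\beta-\beta^*\|^2\ge\frac{c\,\kappa}{\Psi}\cdot\frac{V^*}{n},\qquad\text{where}\quad\Psi=\prod_{l<R}\Big(1+\frac{100\,n_l}{d^2}\Big)\le e^{100n/d^2}.$$
*Consequently, if $\kappa\ge CK$, the price at factor $K$ and confidence $3/4$ is $\Omega(d^2\ln(\kappa/K))$. For two-round learners it is $\Omega(d^2\kappa/K)$.*

The pool lies on a paraboloid, where the noise level is a squared distance to an unknown point $\theta$, plus a small constant. Queries near $\theta$ are the most informative about it. Hardy's inequality bounds how near the learner can get in terms of the Fisher information of its posterior. That information therefore grows by a factor of only $1+O(d^{-2})$ per label.

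We use Bayesian Fisher information as in the van Trees method (Gill and Levit, 1995). The factor $d^2$ is reminiscent of derivative-free optimization (Shamir, 2013).

**Remark 5.** The pool in Theorem 2 has size exponential in $d$. One might hope that on small pools, about $d$ labels suffice to cope with $d$ unknown noise parameters. With one label per instance, this is false.

**Theorem 3 (Small Pools).** *For all large $d$, there are a pool of $m=\Theta(d^{3/2})$ instances, counted with multiplicity, and a set of possible $f^*$ with the following properties when each instance is labeled at most once.*

1. *The coordinate $\beta^*_d$ can be recovered exactly from two labels if $f^*$ is known, and from all $m$ labels if it is not.*
2. *For every learner that uses at most $m/40$ labels, there are $\beta^*,f^*$ such that $(\hat\beta_d-\beta^*_d)^2\ge1/(100m)$ with probability at least $3/4$.*

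## 6. Conclusions and Future Work

With repeated queries and a known noise range, not knowing $f^*$ costs $d^2\ln\kappa$ labels in the worst case over pools, up to logarithmic factors in $d$. After paying this price, the learner nearly matches the optimal design for the pool at hand. Two rounds of queries cannot achieve this.

Three questions remain open. The first is whether the factor $\ln d$ in Lemma 1 is necessary. The second is whether a polynomial-time algorithm attains Theorem 1. The third is the exact dependence on $d$ for pools of polynomial size. We have not shown that the exponent $3/2$ in Theorem 3 is optimal, or that it persists under repeated queries.

## A. Technical Lemmas

**Lemma 4.** *If $\inf b>0$, there is $S\subseteq\mathcal U$ with $|S|\le r:=\lceil Cd/\gamma^2\rceil$ and $V(b,S)\le(1+\gamma)V(b)$.*

*Proof.* Batson et al. (2012) prove the following. Given finitely many $u_j\in\mathbb R^p$ and $\epsilon\in(0,1)$, there are weights $a_j\ge0$, at most $\lceil p/\epsilon^2\rceil$ of them nonzero, with
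$$(1-\epsilon)^2\sum_j u_ju_j^T\preceq\sum_j a_ju_ju_j^T\preceq(1+\epsilon)^2\sum_j u_ju_j^T.$$
Take a design $\lambda$ whose value is at most $(1+\epsilon)V(b)$. Apply this result to the vectors $\sqrt{\lambda_x}\,(x/\sqrt{b(x)},1)\in\mathbb R^{d+1}$. The last diagonal entry gives $\sum a_x\lambda_x\le(1+\epsilon)^2$. The upper block then shows that the design $\lambda'_x\propto a_x\lambda_x$ has $M(\lambda',b)\succeq(\frac{1-\epsilon}{1+\epsilon})^2M(\lambda,b)$. Choose $\epsilon=c\gamma$. □

**Lemma 5.** *Let $h^2(p,q)=1-\int\sqrt{pq}$. Then $\ell(v,b)\le C\,h^2(\mathcal N(0,v),\mathcal N(0,b))$.*

*Proof.* Put $u=\frac12\ln(v/b)$. Then $h^2=1-(\cosh u)^{-1/2}\ge c\min\{1,u^2\}$, while $\ell=\min\{1,(e^{2u}-1)^2\}\le C\min\{1,u^2\}$. □

**Lemma 6 (Hardy's inequality; see Balinsky et al., 2015).** *Let $p\ge3$, and let $\rho$ be a probability density on $\mathbb R^p$ such that $\sqrt\rho$ is Lipschitz and compactly supported. For every $u\in\mathbb R^p$,*
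$$\mathbb E_{\theta\sim\rho}\,\|\theta-u\|^{-2}\le\frac{4}{(p-2)^2}\int\|\nabla\sqrt\rho\|^2=\frac{\mathbb E_{\theta\sim\rho}\|\nabla\ln\rho(\theta)\|^2}{(p-2)^2}.$$

## B. Proofs

### B.1. Proof of Proposition 1

Fix a design with invertible matrix $M_0$, and draw $\beta^*\sim\mathcal N(0,(\epsilon M_0)^{-1})$. After $n$ adaptive queries, the posterior is Gaussian with precision $\epsilon M_0+\sum_tx_tx_t^T/v(x_t)$. This equals $(n+\epsilon)M(\lambda,v)$ for some design $\lambda$. Hence the Bayes risk is at least $V(v)/(n+\epsilon)$. Let $\epsilon\to0$. □

### B.2. Proof of Lemma 1

Deleting an index preserves the hypotheses, so we may assume that $N$ is even. We may also assume $N\ge4d/\gamma$.

Since $\tau^2\le v_{f_j}(x_j)\le(1-\gamma)b_j$, the number $\alpha_j=b_j/(b_j-\tau^2)$ satisfies $1\le\alpha_j\le1/\gamma$. Define
$$A_{ij}=\frac{\langle f_i,x_j\rangle}{\sqrt{b_j-\tau^2}},\qquad\text{so that}\qquad A_{ij}^2-1=\alpha_j\Big(\frac{v_{f_i}(x_j)}{b_j}-1\Big).$$
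The matrix $A$ has rank at most $d$. Let $B_{jj}=0$, and for $i\ne j$ let $B_{ij}\in\{\pm1\}$ be the sign of $A_{ij}$.

On the diagonal, $A_{jj}^2\le1-\alpha_j\gamma$. Off the diagonal, $(A_{ij}-B_{ij})^2=(|A_{ij}|-1)^2\le(A_{ij}^2-1)^2$. Each column therefore satisfies
$$\sum_i(A_{ij}-B_{ij})^2\le1-\alpha_j\gamma+\frac{(\alpha_j\gamma)^2}2\le1-\frac{\alpha_j\gamma}2\le1-\frac\gamma2.$$

Let $\varsigma_1\ge\dots\ge\varsigma_N$ be the singular values of $B$. Each is at most $\|B\|_F\le N$. The Eckart–Young theorem and $N-d\ge(1-\gamma/4)N$ give
$$\frac1{N-d}\sum_{k>d}\varsigma_k^2\le\frac{\|A-B\|_F^2}{N-d}\le\frac{1-\gamma/2}{1-\gamma/4}\le1-\frac\gamma4.$$
By the inequality of arithmetic and geometric means,
$$(\det B)^2\le N^{2d}(1-\gamma/4)^{N-d}\le N^{2d}e^{-\gamma N/8}.$$

Modulo 2, the matrix $B$ equals $\mathbf 1\mathbf 1^T-I$, whose determinant $(-1)^{N-1}(N-1)$ is odd. Thus $(\det B)^2\ge1$. It follows that $N\le16(d/\gamma)\ln N$, and hence $N\le C(d/\gamma)\ln(d/\gamma)$. □

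### B.3. Proof of Lemma 2

Let $\mathcal F'\subseteq\mathcal F$ consist of the vectors $f$ that have a witness $x_f$ with $v_f(x_f)\le(1-\gamma)b(x_f)$, and fix one witness for each. If $\mathcal F'$ is empty, any design will do. Otherwise put
$$D(f,f')=\ell\big(v_f(x_{f'}),b(x_{f'})\big).$$

We claim that for every distribution $w$ on $\mathcal F'$, independent $f,f'\sim w$ satisfy $\mathbb E D(f,f')\ge\gamma^2/(8s)$.

Suppose not, and draw $f_1,\dots,f_{2s}$ independently from $w$. For each $j$, the sum $\sum_{i\ne j}D(f_i,f_j)$ has mean below $\gamma^2/4$. It is therefore at most $\gamma^2/2$ with probability at least $1/2$. So in some outcome this holds for at least $s$ indices $j$. These sums are below 1, so the truncation in $\ell$ is inactive. Restricting to these indices contradicts Lemma 1.

In particular, for every $w$ some $f'$ has $\mathbb E_{f\sim w}D(f,f')\ge\gamma^2/(8s)$. The minimax theorem for finite games now gives a distribution over witnesses that attains this bound against every $f\in\mathcal F'$. □

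### B.4. Proof of Lemma 3

Let $p^*_x$ be the density of $\mathcal N(0,v^*(x))$, let $z_t$ be the result of probe $t$, and put $\epsilon_t=\mathbb E_{x\sim\nu_t}h^2(p^*_x,\bar p_{t,x})$. Given the past, $\sqrt{\bar p_{t,x_t}(z_t)/p^*_{x_t}(z_t)}$ has mean $1-\epsilon_t\le e^{-\epsilon_t}$. Hence
$$\mathbb E\prod_{t\le T}e^{\epsilon_t}\sqrt{\frac{\bar p_{t,x_t}(z_t)}{p^*_{x_t}(z_t)}}\le1.$$
The product $\prod_t\bar p_{t,x_t}(z_t)$ is the average likelihood over $\mathcal F$, so it is at least $|\mathcal F|^{-1}\prod_tp^*_{x_t}(z_t)$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_t\epsilon_t\le\tfrac12\ln|\mathcal F|+\ln(4/\delta).$$

The choice of $b_t$ and the triangle inequality give $h(p_x^*,\mathcal N(0,b_t(x)))\le2h(p^*_x,\bar p_{t,x})$. A volume argument gives $|\mathcal F|\le(3\sigma_{\max}/(\eta\tau))^d$. With Lemma 5, we obtain
$$\sum_{t\le T}\mathbb E_{\nu_t}\ell(v^*,b_t)\le Cd\,\ln\frac{6\sigma_{\max}\sqrt T}{\delta\tau}.\tag{5}$$

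Call step $t$ *good* if
$$\mathbb E_{\nu_t}\ell(v^*,b_t)<\Delta:=\frac12\min\Big\{\frac{\gamma^2}{8s},\frac{\gamma^2}r\Big\}.$$
We have $\Delta\ge c\gamma^4/(d\ln(d/\gamma))$. For $C_0$ large enough, the right side of (5) is thus at most $T\Delta/2$, so at least half of the steps are good.

At a good step, $\sum_{x\in S_t}\ell(v^*(x),b_t(x))<\gamma^2$, which gives the first condition in (3). Also $\mathbb E_{\mu_t}\ell(v^*,b_t)<\gamma^2/(8s)$, so Lemma 2 gives the second. Therefore $S_t$ satisfies (4). □

### B.5. Proof of Theorem 1

*Reduction to a finite pool.* The vectors $f$ with $\|f\|_{\mathcal U}\le\sigma_{\max}$ form a bounded set. Hence $x\mapsto xx^T/v_f(x)$ is Lipschitz on $\mathcal U$, uniformly in $f$. A design of value at most $2V(v_f)$ has matrix at least $I/(2V(\sigma_{\max}^2+\tau^2))$. So a sufficiently fine finite subset of $\mathcal U$ increases every $V(v_f)$ by a factor of at most $1+\gamma$. We work with that subset.

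*The search.* Choose $f'\in\mathcal F$ with $\|f'-f^*\|_{\mathcal U}\le\eta\tau$. The function $t\mapsto\ln(t^2+\tau^2)$ is $1/\tau$-Lipschitz, so
$$|\ln v^*-\ln v_{f'}|\le\eta\le\gamma\quad\text{on }\mathcal U.$$
The laws of one probe under $f^*$ and $f'$ have Kullback–Leibler divergence at most $\eta^2/2$. By the chain rule and Pinsker's inequality, the two laws of the whole run of Algorithm 1 are within total variation distance $\eta\sqrt T/2=\delta/4$.

Apply Lemma 3 to $f'$, and use (2) to pass from $v_{f'}$ to $v^*$. With probability at least $1-\delta/2$, at least half of the sets satisfy $V(v^*,S_t)\le(1+C\gamma)V(v^*)$. Step 1 of Algorithm 2 misses all of them with probability at most $\delta/4$. Otherwise $V(v^*,S)\le(1+C\gamma)V(v^*)$.

*The estimate.* By the $\chi^2$ tail bound and a union bound, $(1-\gamma)v^*\le\hat v\le(1+\gamma)v^*$ on $S$, except with probability $\delta/4$. Put $n_x=\lceil n\lambda_x\rceil$ and $\hat M=\sum_xn_xxx^T/\hat v(x)\succeq nM(\lambda,\hat v)$. Given the pilot, $\hat\beta$ is unbiased, with covariance
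$$\hat M^{-1}\Big(\sum_xn_x\frac{v^*(x)}{\hat v(x)^2}xx^T\Big)\hat M^{-1}\preceq\frac{\hat M^{-1}}{1-\gamma}.$$
Its trace is at most
$$\frac{V(\hat v,S)}{(1-\gamma)n}\le\frac{1+\gamma}{1-\gamma}\cdot\frac{V(v^*,S)}n\le(1+C\gamma)\frac{V(v^*)}n.$$

*The label count.* Step 1 uses $2T$ labels. Since $|S|\le Cd\gamma^{-2}\ln(1/\delta)$, Step 2 uses at most $Cd\gamma^{-4}\ln\frac1\delta\ln\frac d{\gamma\delta}$ labels. Step 3 uses at most $n+|S|$. The sum is within the stated bound. □

### B.6. Proof of Corollary 2

To query $x\in\mathcal U$, draw fresh instances until one satisfies $\big\|x'/\|x'\|-x\big\|\le\zeta$. This happens almost surely. Label $x'$, divide the label by $\|x'\|$, and add $\mathcal N(0,\tau^2)$ noise.

The result is Gaussian. Its mean is within $L\zeta$ of the intended mean. Its standard deviation is within $\sigma_{\max}\zeta$ of the intended one, and both are at least $\tau$. The total variation error is therefore at most $C\zeta(L+\sigma_{\max})/\tau$ per label. Choose $\zeta$ so that these errors sum to at most $\delta$. □

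### B.7. Proof of Theorem 2

*The pool.* Put $p=d-3\ge4$ and $a=5/\kappa\le1$. Let $Z$ be a finite $\sqrt a$-net of the unit ball of $\mathbb R^p$ that lies in the ball and includes $0,\pm e_1,\dots,\pm e_p$. For a small $\epsilon>0$, define
$$x_{u,\pm}=(1,\ u,\ \|u\|^2,\ \pm\epsilon)\quad(u\in Z),\qquad f_\theta=(\|\theta\|^2+a,\ -2\theta,\ 1,\ 0)\quad(\|\theta\|\le1).$$
These instances span $\mathbb R^d$. Under $f_\theta$, the noise level at $x_{u,\pm}$ is $\|u-\theta\|^2+a\in[a,5]$.

*The benchmark.* Given $\theta$, some $u\in Z$ has noise level at most $2a$. Put mass $1/4$ on each of $x_{u,+}$ and $x_{u,-}$, and spread the rest uniformly over the pool. By symmetry, the matrix of this design is block diagonal, and its last entry is at least $\epsilon^2/(8a^2)$. The inverse of the other block has trace bounded independently of $\epsilon$ and $\theta$. We fix $\epsilon$ so small that
$$V^*\le9a^2/\epsilon^2\qquad\text{for all }\theta.\tag{6}$$

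*Growth of information.* Fix $\beta^*$ for now. Draw $\theta$ from the density
$$\rho_0(\theta)=\prod_{k\le p}\sqrt p\,\cos^2\big(\pi\sqrt p\,\theta_k/2\big)\quad\text{on }[-p^{-1/2},p^{-1/2}]^p.$$
This cube lies in the unit ball. Let $\rho_l$ be the posterior density after round $l$, given also the learner's random seed. Put $J_l=\mathbb E\|\nabla\ln\rho_l(\theta)\|^2$. Direct integration gives $J_0=\pi^2p^2$.

Let $u_t\in Z$ be the location of query $t$, let $\sigma_t=\|u_t-\theta\|^2+a$, and let $g_t$ be its standardized noise. Differentiating the Gaussian likelihood in $\theta$ gives
$$\nabla\ln\rho_l=\nabla\ln\rho_{l-1}+\sum_{t\in\text{round }l}(g_t^2-1)\,\frac{2(\theta-u_t)}{\sigma_t}.$$
Given $\theta$, the seed and the earlier rounds, the variables $g_t^2-1$ are independent, with mean 0 and variance 2. Since $\|\theta-u_t\|^2\le\sigma_t$,
$$J_l\le J_{l-1}+8\sum_{t\in\text{round }l}\mathbb E[1/\sigma_t].\tag{7}$$

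On the cube, $\sqrt{\rho_{l-1}}$ is $\sqrt{\rho_0}$ times a smooth positive function, so Lemma 6 applies to $\rho_{l-1}$. The queries of round $l$ are determined by the seed and the earlier rounds. Each of them therefore satisfies
$$\mathbb E[1/\sigma_t]\le\mathbb E\|\theta-u_t\|^{-2}\le\frac{J_{l-1}}{(p-2)^2}\le\frac{4J_{l-1}}{p^2}.\tag{8}$$
Combining (7) and (8) gives $J_l\le(1+32n_l/p^2)J_{l-1}$. Since $p\ge4d/7$, we have $32/p^2\le100/d^2$. Substituting back into (8),
$$\mathbb E[1/\sigma_t]\le4\pi^2\Psi\le40\Psi\qquad\text{for every }t.\tag{9}$$

*The estimation error.* Now take $\beta^*=(0,\dots,0,\xi/\epsilon)$, with $\xi\sim\mathcal N(0,1)$ independent of $\theta$. Each label has mean $\pm\xi$. Given $\theta$ and the whole run, $\xi$ is Gaussian with precision $\Lambda=1+\sum_t\sigma_t^{-2}$.

Inequality (9) holds for each value of $\xi$, and $\sigma_t\ge a$. Hence $\mathbb E\Lambda\le41n\Psi/a$, and $\Lambda\le410n\Psi/a$ with probability at least $0.9$. The standard Gaussian density is below $1/2$, so also $\Lambda(\epsilon\hat\beta_d-\xi)^2\ge1/100$ with probability at least $0.9$. On both events, (6) gives
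$$\|\hat\beta-\beta^*\|^2\ge\frac{c\,a}{\epsilon^2n\Psi}\ge\frac{c'\kappa}{\Psi}\cdot\frac{V^*}n.$$
By averaging, some fixed pair $(\theta,\xi)$ makes this event have probability at least $4/5$.

*The price.* Run a learner of price $k\ge1$, factor $K$ and confidence $3/4$ with $n=k$. It uses at most $2k$ labels, and we pad it to exactly $2k$. By Markov's inequality, its squared error is at most $2KV^*/k$ with probability at least $3/8$. This event meets the one above, so $\Psi\ge c\kappa/K$. In general $\Psi\le e^{200k/d^2}$, and for two rounds $\Psi\le1+200k/d^2$. Both claims follow. □

### B.8. Proof of Theorem 3

*The pool.* Let $d=2p+1$. For even $d$, insert an unused coordinate. Put $q=\lfloor c_0\sqrt p\rfloor$ for a small constant $c_0$. Divide $N=pq$ *sites* into $p$ groups of size $q$, and let $G(j)$ be the group of site $j$. We choose unit vectors $u_j\in\mathbb R^p$ such that
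$$\sum_{j\in G\setminus\{i\}}\langle u_i,u_j\rangle^2\le E:=4q/p\qquad\text{for every site }i\text{ and group }G.\tag{10}$$

Independent uniform vectors in $\{\pm p^{-1/2}\}^p$ have this property with positive probability. Indeed, given $u_i$, the variables $X_j=\sqrt p\,\langle u_i,u_j\rangle$, $j\ne i$, are independent and satisfy $\mathbb Ee^{X_j^2/4}\le\sqrt2$. So each of the $Np$ conditions fails with probability at most $(\sqrt2/e)^q$.

Site $j$ contributes two copies of each of the instances $(e_{G(j)},u_j,\pm1)$, so $m=4N$. Take $f^*=(\varepsilon,-u_i,0)$, where $i$ is a uniformly random site, $\varepsilon_{G(i)}=1$, and the other coordinates of $\varepsilon\in\{\pm1\}^p$ are independent and uniform. The noise level at site $j$ is $|1-\varepsilon_{G(j)}\langle u_i,u_j\rangle|$. It is zero at site $i$, and at least $1/2$ elsewhere when $p$ is large.

*Part 1.* Half the difference between a $+$ label and a $-$ label at site $i$ equals $\beta_d^*$. Almost surely, site $i$ is the only one at which duplicate instances receive equal labels.

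*Part 2.* Fix $i$ and $\beta^*$. We compare the joint law of all labels outside site $i$ with the law $P_0$ that has the same means and independent unit-variance noise.

For densities $\phi_v$ of $\mathcal N(0,v)$ and $v,v'\in(0,2)$,
$$\int\phi_v\phi_{v'}/\phi_1=\big(1-(v-1)(v'-1)\big)^{-1/2}.$$
Put $a_j=\langle u_i,u_j\rangle$ and $w_j(\varepsilon)=-2\varepsilon a_j+a_j^2$. Each site has four labels. So the $\chi^2$ divergence of the labels of group $G$ from $P_0$ satisfies
$$1+\chi_G^2=\mathbb E\prod_{j\in G\setminus\{i\}}\big(1-w_j(\varepsilon)w_j(\varepsilon')\big)^{-2}\le\mathbb E\,e^{2X+CE^2},\qquad X=\sum_{j\in G\setminus\{i\}}w_j(\varepsilon)w_j(\varepsilon'),$$
where $\varepsilon,\varepsilon'$ are independent copies of $\varepsilon_G$.

By (10), $|X|\le9E$. This gives $1+\chi^2_{G(i)}\le e^{CE}$. For every other group the signs are uniform, so $\mathbb EX=\sum_ja_j^4\le E^2$, and $1+\chi_G^2\le e^{CE^2}$. The groups are independent. Hence the overall divergence satisfies
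$$1+\chi^2\le e^{C(E+pE^2)}\le1.01$$
for $c_0$ small and $p$ large. The total variation distance from $P_0$ is then at most $0.05$.

Whether the learner ever queries site $i$ is determined by its seed and the labels outside that site. A learner with $n\le m/40=N/10$ labels queries a uniformly random site with probability at most $0.1$ under unit-variance noise. Under the actual noise, it therefore queries site $i$ with probability at most $0.15$.

Finally, take $\beta^*=(0,\dots,0,\xi)$ with $\xi\sim\mathcal N(0,1)$. Given $f^*$ and a run that avoids site $i$, the variable $\xi$ is Gaussian with precision at most $1+4n\le m$. On such a run, $(\hat\beta_d-\xi)^2<1/(100m)$ has conditional probability at most $0.1$. The stated error thus occurs with probability at least $3/4$ on average, and hence for some fixed $\beta^*$ and $f^*$. □
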